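# Skip-gram Training Is Inherently Sequential in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Embeddings are commonly trained by running stochastic gradient descent (SGD) on the Skip-gram loss. Distributed systems split the corpus among $k$ hosts and periodically combine their models. Gill et al. observed that, to retain sequential accuracy, the number of synchronization rounds per epoch had to grow about linearly with $k$.

This paper proves that no method of combining models avoids this growth in the worst case. We study Skip-gram SGD on a stream of labeled edges, in any dimension, from the standard initialization and with a constant learning rate of at most $1/25$. We first show that training can execute any Boolean program written into the corpus, so predicting its result is P-complete. We then construct word-similarity tasks whose corpora consist of $T$ independent, identically distributed sentences. For any fixed $\eta>0$, sequential SGD answers every question correctly after $E$ epochs with probability at least $1-\eta$. Every protocol with fewer than $\lfloor(1-\eta)kE\rfloor$ rounds and at most $T^{1-\eta}$ bits stays within $\eta$ of chance on average over the tasks, even with unlimited local computation. The bound is tight up to the factor $1-\eta$, because passing the model from host to host takes $kE-1$ rounds. The corpora are engineered, and we make no claim about natural text.

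## 1 Introduction

Skip-gram models provide the embeddings of Word2Vec [1], DeepWalk [2] and many related applications. Training them on one machine is slow, and each SGD step depends on the steps before it. Distributed systems therefore let the hosts train separately for a while and then reconcile their models.

Gill et al. [3] formulate this training as a graph computation on a stream of labeled edges. They reconcile the hosts with a *Gradient Combiner* and match sequential accuracy on 32 hosts. To do so, they increase the number of synchronization rounds in proportion to the number of hosts, up to 48 rounds per epoch.

It is natural to ask whether a better combiner would remove this cost. If the sentences are shuffled, every host sees the same distribution. A host could also compute more between rounds, or send much more than a model. The usual lower bounds do not exclude these options, because they restrict the hosts to gradient-type operations or divide the data adversarially.

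This paper shows that none of these options helps in the worst case. Our main result, Theorem 4, says that matching the benchmark accuracy of $E$ sequential epochs on $k$ hosts can require $(1-\eta)kE$ rounds, up to rounding. The sentences are independent and identically distributed (i.i.d.). The hosts may run any algorithm, and need not reproduce the iterates of SGD. They may exchange $T^{1-\eta}$ bits for a corpus of $T$ sentences, although for fixed $k$, $E$ and dimension the model has only polylogarithmic size.

The proof has two parts.

- **Skip-gram SGD is programmable through its corpus alone** (Theorem 1). It needs no special architecture or initialization. In particular, predicting its result is P-complete (Corollary 2), which is the standard formal meaning of "inherently sequential".
- **A streaming learner on i.i.d. data can need almost one round per host per pass** (Proposition 5 and Appendix A.4). This communication lower bound is independent of Skip-gram.

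The results have the following limits. The corpora are artificial. Sentences are i.i.d., but the edges inside a sentence are ordered. Accuracy is measured on a downstream benchmark, as in [3], and not by the training loss. The learning rate is constant. We cover labeled edges, hierarchical softmax, and one negative sample that differs from the positive context. We do not cover several random negative samples or symmetric text windows.

Section 2 defines the model. Section 3 shows how to program Skip-gram, and Section 4 gives the lower bound. Section 5 applies it to existing systems. Sections 6 and 7 discuss related work and conclude. Full proofs are in the appendix.

## 2 Background

We describe sequential training (Section 2.1), distributed training (Section 2.2) and the measure of accuracy (Section 2.3).

### 2.1 Training Skip-gram Embeddings

We use the graph formulation of [3]. Each word $u$ has an embedding vector $e_u\in\mathbb R^d$, and each context $v$ has a training vector $t_v\in\mathbb R^d$. An *edge* consists of a word, a context and a label $y\in\{0,1\}$. With $\sigma(x)=1/(1+\exp(-x))$, SGD processes an edge by the simultaneous update

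$$
g=\alpha\,\bigl(y-\sigma(e_u\cdot t_v)\bigr),\qquad e_u\leftarrow e_u+g\,t_v,\qquad t_v\leftarrow t_v+g\,e_u. \tag{1}
$$

A *sentence* is a finite sequence of edges, and a *corpus* is a sequence of sentences. An *epoch* processes the corpus once, in order. We fix $\alpha\in(0,1/25]$, a range that includes the value $0.025$ used in [3]. Constants may depend on $\alpha$ but never on $d$.

One word, $\mathsf{ref}$, serves as a reference. An initialization is *$G$-admissible* if all training vectors are zero, all embedding vectors have norm at most $1/2$, and $\|e_{\mathsf{ref}}\|\ge 1/G$. Word2Vec starts with zero training vectors and draws embedding coordinates uniformly from $[-1/(2d),1/(2d)]$. This is $G$-admissible with probability at least $1-2d/G$.

All our corpora use a single context. We write $t$ for its vector and $(u,y)$ for an edge.

Such a corpus can also be read as a corpus of unlabeled pairs. Introduce two contexts $c_0,c_1$ and replace $(u,y)$ by $(u,c_y)$.

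- Hierarchical softmax then has one internal node, and its update is exactly (1).
- Suppose instead that one negative context is drawn from those that differ from the positive one, and the gradient of both loss terms is applied at once. The identity $t_{c_0}=-t_{c_1}$ is preserved. For $t=t_{c_1}$ the update is $e_u\leftarrow e_u+2gt$, $t\leftarrow t+ge_u$. Hence $2^{-1/4}e_u$ and $2^{1/4}t$ obey (1) with learning rate $\sqrt2\,\alpha$. Our results apply to these rescaled vectors when $\sqrt2\,\alpha\le1/25$, which again includes $\alpha=0.025$.

### 2.2 Distributed Training

A corpus of $T$ sentences is cut into $k$ contiguous chunks of $T/k$ sentences, one per host. In each *round*, all hosts broadcast simultaneously. A message may be any function of the sender's chunk, the earlier rounds, and random coins. After the last round, one designated host produces the output from its chunk and the transcript.

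A protocol *uses at most $B$ bits* if, for each value of the coins, the transcript takes at most $2^B$ values. Local time and memory are unlimited. A reduction followed by a broadcast counts as one round, since every host can perform the reduction itself.

### 2.3 Accuracy

A *task* consists of a distribution on sentences and an answer key. The key marks each of several test words as *similar* or *opposite* to $\mathsf{ref}$. A trained model answers "similar" for $u$ when $e_u\cdot e_{\mathsf{ref}}>0$, and "opposite" otherwise. A protocol may produce its answers in any way. *Accuracy* is the fraction of correct answers.

## 3 Programming Skip-gram

We first state what a corpus can make SGD do (Section 3.1). We then describe the operations on one edge (Section 3.2) and the gates built from them (Section 3.3).

### 3.1 Overview

A *program* $P$ on $S$ Boolean registers is a list of $|P|$ instructions $r\leftarrow\mathrm{NAND}(u,v)$. The operands are registers or the constant $0$. All registers start at $0$ and keep their values from one program to the next.

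**Theorem 1.** *Fix $\alpha\in(0,1/25]$. For all $S\ge1$ and $G\ge2$ there is a vocabulary of $S+O(1)$ words, including one for each register, and a map from programs $P$ to sentences of $O((S+|P|)\log G)$ edges, with the following property.*

*Take any dimension, any $G$-admissible initialization, and any nonempty sequence of programs $P_1,P_2,\ldots$ with $\sum_i(S+|P_i|)\le G$. Run SGD on their sentences in order. Then $e_u\cdot e_{\mathsf{ref}}\ge1$ if the programs leave $0$ in register $u$, and $e_u\cdot e_{\mathsf{ref}}\le-1$ if they leave $1$.*

*For a constant $C$, this remains true if every vector is perturbed by at most $G^{-C}$ after every step.*

The sentence of a program does not depend on its position in the corpus. This will allow us to draw sentences independently. The tolerance to perturbations means that logarithmic numerical precision is enough.

**Corollary 2.** *Fix $d$ and a rational $\alpha\in(0,1/25]$. Given a corpus, rational initial vectors and two words, consider deciding whether the dot product of their embeddings after one epoch is at least $1$ or at most $-1$, under the promise that one of these holds. This problem is P-complete under logarithmic-space reductions. If the number of epochs is also an input, written in binary, it is PSPACE-hard.*

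### 3.2 Operations on One Edge

The update (1) multiplies $e_u+t$ by $1+g$ and multiplies $e_u-t$ by $1-g$. Training one word against the context therefore changes only the lengths of these two vectors. The pattern of labels decides which of them survives.

Let $\mathsf{Zero}(u)$ consist of $M$ repetitions of the labels $1,0$ on word $u$. Let $\mathsf{Norm}(u)$ consist of $M$ repetitions of seven labels $1$ followed by one label $0$.

**Lemma 3.** *There is a constant $\rho$ with $3/2<\rho^2<2$ such that, for every $\varepsilon\in(0,1/2)$, some $M=O(\log(1/\varepsilon))$ has the following properties. Suppose $e_u$ and $t$ start with norm at most $2$.*

1. *After $\mathsf{Zero}(u)$, both have norm at most $\varepsilon$.*
2. *Let $z$ be the starting value of $e_u+t$. If $\|z\|\ge\varepsilon$, then after $\mathsf{Norm}(u)$ both are within $\varepsilon$ of $\rho z/\|z\|$.*

The proof is in Appendix A.1.

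### 3.3 Gates

After normalization, $e_{\mathsf{ref}}\approx\rho\nu$ for a unit vector $\nu$. A register stores $0$ near $\rho\nu$ and stores $1$ near $-\rho\nu$.

Starting from $t\approx0$, a single edge $(u,1)$ gives $t\approx(\alpha/2)e_u$ and leaves $e_u$ almost unchanged. This lets us copy a register. Three edges with label $0$ form a negated sum of three vectors, whose sign is a negated majority. Taking one of the three to be the reference gives NAND.

When $d>1$, these gates amplify errors orthogonal to $\nu$, and repeated use would destroy the computation. We remove such errors with the sigmoid itself. To clean a register $x$, first load $-(\alpha/2)x$ into $t$. Then train $t$ against copies of the reference with alternating labels. This resets the component along $\nu$ and leaves the orthogonal component intact. Adding $x$ back now cancels almost all of the orthogonal error.

The same procedure turns an uninitialized register into a valid $0$. Appendix A.2 gives the procedures and proves Theorem 1 and Corollary 2.

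## 4 Synchronization Rounds

**Theorem 4.** *Fix $\alpha\in(0,1/25]$ and $\eta\in(0,1/2)$. There is a constant $C$ such that the following holds for all integers $k\ge2$, $E\ge1$ and $w\ge C\log(kE)$.*

*There are a corpus size $T$, divisible by $k$, with $2^w\le T\le(kE)^C2^w$, and a finite family of tasks. Each task has $w$ test words, and its vocabulary size and sentence length are at most $(kE)^Cw^2$. For a corpus of $T$ i.i.d. sentences:*

1. *On every task, in every dimension, and from every $T$-admissible initialization, $E$ epochs of sequential SGD achieve accuracy $1$ with probability at least $1-\eta$.*
2. *Every $k$-host protocol with fewer than $\lfloor(1-\eta)kE\rfloor$ rounds and at most $T^{1-\eta}$ bits has expected accuracy at most $1/2+\eta$ on a uniformly random task of the family.*

### 4.1 The Tasks

The tasks encode pointer chasing. Let $N=2^w$, and identify the set $[N]$ of pointers with $\{0,1\}^w$. A *table* with $L$ levels and $s$ shares per pointer consists of strings

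$$
Z_{i,c,h}\in\{0,1\}^w,\qquad i\in[L],\ c\in[N],\ h\in[s].
$$

We call the $s$ entries with a given $(i,c)$ a *block*. The table defines the path

$$
p_0=0,\qquad p_i=\bigoplus_{h=1}^s Z_{i,p_{i-1},h}.
$$

The answer key consists of the $w$ bits of $p_L$. A *sample* is a uniformly random position $(i,c,h)$ together with its entry.

A streaming learner waits until it has seen all $s$ shares of the next pointer, and then advances one level. By Theorem 1, the processing of each sample can be written as a sentence.

The time needed to collect all $s$ shares has a sharp threshold. We choose the chunk size just below it. One host then almost never holds a complete block, whereas slightly more than one chunk almost always contains the block that is needed. The sequential learner therefore crosses almost $kE$ levels.

### 4.2 One Level per Round

For the lower bound, consider the following *erasure model*. The table is uniformly random. Each entry is hidden from each host independently with probability $q$, and is shown to that host otherwise.

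**Proposition 5.** *In the erasure model, consider a protocol with at most $L-1$ rounds and at most $B$ bits. The expected fraction of bits of $p_L$ that it guesses correctly is at most*

$$
\frac12+kL\left[\exp(-qs)+7\left(\frac{L^4skB}{qN}\right)^{1/6}\right].
$$

It is not enough to observe that no single host knows the next pointer. With suitably correlated secret shares, hosts can evaluate a low-degree polynomial in one round although none of them knows its input [4]. Our proof uses the independence of the erasures to exclude this.

We show that the messages of each host depend appreciably on only a small set of blocks at the next level. This set is determined by that host's view and the table entries at that level. Neither reveals the current pointer, so the set is unlikely to contain it.

A second difficulty is that a separate error estimate for each host would lose a factor of $k$ in every round. We compare all hosts with one common idealized distribution, so the errors add. Appendix A.3 proves Proposition 5, and Appendix A.4 derives Theorem 4.

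## 5 Consequences for Existing Systems

**Combiners.** Fix $k$, $E$ and $d$, and let $T$ grow. The models in Theorem 4 have size polylogarithmic in $T$. The bit budget therefore admits messages of any size polynomial in the model size, at logarithmic precision.

The lower bound consequently covers averaging, the Gradient Combiner [3], Adasum [5], and combiners that transmit Jacobians [6]. It holds for any local learning rates and any number of local passes. In the worst case, the linear rule observed in [3] is necessary for all of them. We do not claim that it is sufficient for any of them.

**Tightness.** The hosts can take turns, each running SGD on its chunk and broadcasting the model. This uses $kE-1$ rounds. By the perturbation clause of Theorem 1, it succeeds on our tasks with $O(\log(dET))$ bits per coordinate. Thus this protocol is optimal in rounds up to the factor $1-\eta$ and rounding.

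**Unlimited communication.** A bit budget is necessary in Theorem 4, since the hosts could send the entire corpus in one round. Corollary 2 applies even then. Unless $\mathrm{P}=\mathrm{NC}$, polynomially many processors cannot predict the similarities produced by SGD on every corpus in polylogarithmic time.

## 6 Related Work

Hogwild! [7] parallelizes SGD by allowing updates to race. SymSGD [6] preserves the sequential result to first order, and exactly for linear updates. The Gradient Combiner [3] and Adasum [5] approximate the sequential result using projections. Gonzalez et al. [8] relate the convergence of parallel Newton methods for nonlinear recurrences to the stability of the recurrence. These works analyze particular methods, whereas Theorem 4 applies to every protocol within its budget.

Arjevani and Shamir [9] prove lower bounds on rounds for distributed convex optimization, with adversarially chosen local functions and structural assumptions on multi-round algorithms. Woodworth et al. [10] give tight bounds for i.i.d. data accessed through stochastic gradients. Their benchmark is the value of a convex objective. Ours is the downstream accuracy of one fixed non-convex training algorithm, and our hosts have unrestricted access to their data.

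The idea of computing with gradient descent is not new. Chatziafratis, Roughgarden and Wang [11] simulate polynomial-space computation with online gradient descent for soft-margin support vector machines. Abbe and Sandon [12] emulate learning algorithms with SGD on a specially designed and initialized network. These are the closest precedents for Theorem 1. Here the model and initialization are given, the dimension is arbitrary, and only the corpus can be chosen. That discrete gradient steps reduce the imbalance between two factors, which underlies Lemma 3, is known in matrix factorization [13].

Our lower bound follows the round-by-round approach to pointer chasing of Nisan and Wigderson [14]. Chakrabarti, Cormode and McGregor [15] prove such bounds when the input is randomly divided among the players, including for pointer jumping in trees. Comparing transcripts by changing one player's input at a time comes from information complexity [16, 17]. To our knowledge, the nearly exact bound of one round per host per pass for i.i.d. samples is new, as is the P-completeness of Skip-gram training.

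## 7 Conclusions

Skip-gram SGD on labeled edges can carry out any computation that its corpus describes. On suitable i.i.d. sentences it acts as a streaming learner that distributed hosts cannot match, within a budget of $T^{1-\eta}$ bits, in substantially fewer rounds than they need to take turns. Any guarantee of sequential accuracy with fewer rounds must therefore use assumptions about the corpus beyond independence of its sentences. Whether the same bound holds for i.i.d. edges, or with several random negative samples, remains open.

## References

[1] T. Mikolov, I. Sutskever, K. Chen, G. Corrado and J. Dean. Distributed representations of words and phrases and their compositionality. NIPS, 2013.

[2] B. Perozzi, R. Al-Rfou and S. Skiena. DeepWalk: Online learning of social representations. KDD, 2014.

[3] G. Gill, R. Dathathri, S. Maleki, M. Musuvathi, T. Mytkowicz and O. Saarikivi. Distributed training of embeddings using graph analytics. arXiv:1909.03359, 2019.

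[4] M. Ben-Or, S. Goldwasser and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. STOC, 1988.

[5] S. Maleki et al. Scaling distributed training with adaptive summation. arXiv:2006.02924, 2020.

[6] S. Maleki, M. Musuvathi and T. Mytkowicz. Parallel stochastic gradient descent with sound combiners. arXiv:1705.08030, 2017.

[7] F. Niu, B. Recht, C. Ré and S. Wright. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. NIPS, 2011.

[8] X. Gonzalez, L. Kozachkov, D. Zoltowski, K. Clarkson and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

[9] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

[10] B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.

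[11] V. Chatziafratis, T. Roughgarden and J. Wang. On the computational power of online gradient descent. COLT, 2019.

[12] E. Abbe and C. Sandon. On the universality of deep learning. NeurIPS, 2020.

[13] Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. ICLR, 2022.

[14] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.

[15] A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. STOC, 2008.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences, 2004.

[17] M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.

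## A Appendix

### A.1 Proof of Lemma 3

Write $A=\|e_u+t\|^2/4$ and $D=\|e_u-t\|^2/4$, so that $x=e_u\cdot t=A-D$. One step gives

$$
A\leftarrow(1+g)^2A,\qquad D\leftarrow(1-g)^2D,
$$

where $g=\alpha\sigma(-x)$ for label $1$ and $g=-\alpha\sigma(x)$ for label $0$. Initially $A+D\le4$, so $AD\le4$. Every step multiplies $AD$ by $(1-g^2)^2$. Call one repetition of the label pattern a *period*.

**Boundedness.** Suppose a period starts with $A\ge10$. Then $x\ge9.6$ before each of its steps. Each label $1$ has $g\le\alpha\exp(-9.6)$ and the label $0$ has $g\le-0.99\alpha$, so $A$ decreases over the period.

Suppose it starts with $D\ge10$. Then $D\ge10(0.96)^{14}>5.6$ and $x<-4.8$ throughout. Each label $1$ has $g\ge0.99\alpha$ and the label $0$ has $|g|\le0.01\alpha$, so $D$ decreases over the period.

A value below $10$ grows by a factor of at most $1.04^{14}<1.74$ in a period. It follows that $A,D\le20$ at all times. Hence $|g|\ge\alpha\sigma(-20)$, and $AD$ tends to zero at a fixed geometric rate.

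**Part 1.** After a constant number of periods, $\sqrt{AD}\le\alpha/30$. In a later period, let $x\le x'$ be the dot products before its two steps. The period multiplies $\sqrt A$ and $\sqrt D$, respectively, by at most

$$
1-\alpha\tanh(x/2)-\alpha^2\sigma'(x)
\qquad\text{and}\qquad
1+\alpha\tanh(x'/2)-\alpha^2\sigma'(x').
$$

For a constant $c>0$, the first factor is at most $1-c$ when $-\alpha/10\le x\le20$. The second is at most $1-c$ when $-20\le x'\le\alpha/10$.

If $A\ge D/2$, then $x\ge-D\ge-\sqrt{2AD}\ge-\alpha/10$, so $A$ contracts. Otherwise the new value of $A$ is at most $0.55D$. Likewise, if $D\ge A/2$, then $x'\le1.09A\le\alpha/10$, so $D$ contracts. Otherwise the new value of $D$ is at most $0.55A$. Thus $\max(A,D)$ decays geometrically.

**Part 2.** If $x\le1.74$ throughout a period, then $\sqrt A$ is multiplied by at least

$$
(1+0.149\alpha)^7(1-0.86\alpha)\ge1+0.14\alpha. \tag{2}
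$$

This applies whenever the period starts with $A\le1$. A period that starts with $A>1$ keeps $A\ge0.92$. Since initially $A\ge\varepsilon^2/4$, after $O(\log(1/\varepsilon))$ periods we have $A\in[0.9,20]$ forever. From then on, $D=AD/A$ is geometrically small.

Consider first the dynamics with $D=0$. One step maps $\log A$ to $\log A+2\log(1+\alpha(y-\sigma(A)))$. Its derivative with respect to $\log A$ is

$$
1-\frac{2\alpha A\sigma'(A)}{1+g}\in(0,1).
$$

So the period map is a strict contraction in $\log A$ on every compact interval.

Starting from $A=1.5$, the value stays below $1.5(1+0.19\alpha)^{14}<1.74$, so it increases over the period by (2). Starting from $A=2$, the factor on $\sqrt A$ is at most $(1+0.12\alpha)^7(1-0.88\alpha)<1$. Hence the period map has a fixed point $\rho^2\in(1.5,2)$.

The true period map differs from this one by $O(D)$. Therefore $A\to\rho^2$ geometrically at the ends of periods. The direction of $e_u+t$ never changes and $e_u-t\to0$, which proves the claim. ∎

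### A.2 Proofs of Theorem 1 and Corollary 2

The vocabulary consists of $\mathsf{ref}$, the registers, a word $\mathsf{out}$, and scratch words $z_1,\ldots,z_{2J}$. The constant $J\ge2$ is chosen below. We use Lemma 3 with $\varepsilon=G^{-C_0}$ for a sufficiently large constant $C_0$, and define three procedures.

- **$\mathsf{Copy}(u,v)$:** $\mathsf{Zero}(v)$; the edge $(u,1)$; $\mathsf{Norm}(v)$.
- **$\mathsf{Clean}(u)$:** $\mathsf{Copy}(\mathsf{ref},z_i)$ for $i=1,\ldots,2J$; $\mathsf{Zero}(\mathsf{out})$; the edge $(u,0)$; the edges $(z_1,0),(z_2,1),\ldots,(z_{2J-1},0),(z_{2J},1)$; the edge $(u,1)$; $\mathsf{Norm}(\mathsf{out})$; $\mathsf{Copy}(\mathsf{out},u)$.
- **$\mathsf{Nand}(u,v,r)$:** $\mathsf{Copy}(u,z_1)$; $\mathsf{Copy}(v,z_2)$; $\mathsf{Copy}(\mathsf{ref},z_3)$; $\mathsf{Zero}(\mathsf{out})$; the edges $(z_1,0),(z_2,0),(z_3,0)$; $\mathsf{Norm}(\mathsf{out})$; $\mathsf{Copy}(\mathsf{out},r)$; $\mathsf{Clean}(r)$.

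The sentence of a program begins with $\mathsf{Zero}(\mathsf{out})$ and $\mathsf{Norm}(\mathsf{ref})$. It then applies $\mathsf{Clean}$ twice to every register. Finally it applies $\mathsf{Nand}$ for each instruction, using $\mathsf{ref}$ for the constant $0$. Its length is $O((S+|P|)\log G)$.

We first treat $\mathsf{Zero}$ and $\mathsf{Norm}$ as exact, and account for their errors afterwards. The opening of every sentence then sets $e_{\mathsf{ref}}=\rho\nu$, where $\nu$ is its initial direction.

Decompose a vector as $x=\xi\nu+x_\perp$. Call it *valid* if $\|x\|=\rho$ and $\|x_\perp\|\le\rho/20$. It represents $0$ if $\xi>0$ and $1$ if $\xi<0$.

**Copy.** The single edge is processed with $t=0$. It leaves $e_u$ unchanged and sets $t=(\alpha/2)e_u$. The result is $e_v=\rho e_u/\|e_u\|$.

**Clean.** Let $e_u=x$ with $\|x\|\le1.5$. The edge $(u,0)$ leaves $x$ unchanged and sets $t=-(\alpha/2)x$.

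Each of the next $2J$ edges uses a fresh copy of $\rho\nu$, so only $\tau=t\cdot\nu$ changes. The two alternating maps are

$$
\tau\mapsto\tau-\alpha\rho\,\sigma(\rho\tau)
\qquad\text{and}\qquad
\tau\mapsto\tau+\alpha\rho\,\sigma(-\rho\tau).
$$

They are nonexpansive, and are strict contractions on bounded intervals. They have the orbit $\tau_0\mapsto-\tau_0\mapsto\tau_0$, where $\tau_0=(\alpha\rho/2)\sigma(\rho\tau_0)$. Since $0\le\rho\tau_0\le0.04$, we have $\sigma(\rho\tau_0)\in[0.5,0.51]$. For a large enough constant $J$, we therefore reach

$$
t=\frac\alpha2\,(\theta\rho\,\nu-x_\perp),\qquad\theta\in[0.49,0.52].
$$

The edge $(u,1)$ adds $(\alpha/2)(1+\mu)x$, where $|\mu|\le|x\cdot t|/2\le0.03$. Thus the new value $x'$ of the register is the vector of norm $\rho$ in the direction

$$
\bigl(\theta\rho+(1+\mu)\xi\bigr)\nu+\mu\,x_\perp. \tag{3}
$$

We need two cases.

- **The register has $\|x\|=\rho$ and $\|x_\perp\|\le\rho/2$.** Then $|\xi|\ge0.86\rho$. The coefficient of $\nu$ in (3) has the sign of $\xi$ and magnitude at least $0.3\rho$. The sign is preserved, and $\|x'_\perp\|\le\|x_\perp\|/10$.
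- **The register is uninitialized, so $\|x\|\le1/2$.** The coefficient of $\nu$ is at least $0.49\sqrt{1.5}-0.515>0.085$. The orthogonal part has norm at most $0.015$. So $x'$ has positive sign and $\|x'_\perp\|\le\rho/5$.

Two applications therefore turn an uninitialized register into a valid $0$, and preserve the value of a valid register. In both cases the orthogonal part ends with norm at most $\rho/50$.

**Nand.** Let $x_1,x_2,x_3$ be the three valid copies. Before each of the three edges, $\|t\|\le2\alpha\rho$. Afterwards,

$$
t=-\frac\alpha2\sum_{i=1}^3(1+\mu_i)x_i,\qquad|\mu_i|\le\alpha\rho^2\le0.08.
$$

The component of the sum along $\nu$ has the majority sign. Its magnitude is at least $(2\cdot0.92\cdot0.99-1.08)\rho>0.74\rho$. The orthogonal part of the sum has norm at most $0.108\rho$.

The normalized result thus has the opposite of the majority sign, and an orthogonal part of norm at most $\rho/5$. The final $\mathsf{Clean}$ reduces this to $\rho/50$. Since $x_3$ represents $0$, the result represents $0$ exactly when both inputs represent $1$.

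**Errors.** Every $\mathsf{Zero}$ and $\mathsf{Norm}$ above starts with vectors of norm at most $1.5$, so Lemma 3 applies with room to spare. The first $\mathsf{Norm}(\mathsf{ref})$ normalizes a vector of norm at least $1/G-\varepsilon\ge\varepsilon$. Redefine $\nu$ as the direction of that vector.

Every later normalized vector has norm at least a positive constant. Each procedure has a constant number of stages. So each procedure is Lipschitz in its inputs near the cases analyzed, and differs from its exact version by $O(\varepsilon)$.

The reference and each stored register are read $O(G)$ times, and so drift by $O(G\varepsilon)$ in total. Errors do not compound through the gates. The analysis accepts orthogonal parts up to $\rho/20$, and produces orthogonal parts of at most $\rho/50+O(G\varepsilon)$ and norms of $\rho+O(\varepsilon)$.

For large $C_0$, induction shows that all registers hold the right values. Since $\rho^2>1.5$, their dot products with the reference have magnitude at least $1$.

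For the perturbation clause, the update (1) is $O(1)$-Lipschitz on bounded sets, and each procedure has $O(\log G)$ steps. Perturbations of size $G^{-C}$ thus add at most $\varepsilon$ per procedure when $C$ is large. This proves Theorem 1. ∎

**Proof of Corollary 2.** The NAND circuit value problem is P-complete. A circuit with fixed inputs is a program. Its sentence can be written in logarithmic space, since it consists of fixed patterns and counters. Any fixed admissible rational initialization completes the reduction.

For membership in P, the largest norm grows by at most a factor $1+\alpha$ per step. Each step therefore amplifies errors by at most $2^{\mathrm{poly}}$ in the input length, so polynomially many bits of precision suffice.

For many epochs, let the program perform one step of a polynomial-space machine, leaving halting configurations fixed. Encode configurations so that the initial one is all zeros, with one register recording acceptance. Exponentially many epochs suffice. Then $\log G$ is polynomial, and so is the length of the sentence. ∎

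### A.3 Proof of Proposition 5

By fixing the coins and adding empty rounds, we may assume that the protocol is deterministic and has exactly $L-1$ rounds. Let $\Pi_r$ be the transcript of the first $r$ rounds. Let $Y^j$ be the input of host $j$. Its *mask* records which entries it sees. We write $\mathrm{TV}$ for total variation distance.

We use the *rectangle property*: the event $\Pi_r=\pi$ has the form $\bigcap_j\{Y^j\in\mathcal A_j(\pi)\}$. Consequently, independent inputs remain independent given the transcript. For independent inputs, the conditional law of the next message of host $j$ is determined by the law of $Y^j$ and the earlier rounds. If $\mathcal A_j(\pi)$ has probability zero, we define that law to be a fixed default.

**Lemma 6.** *Let $P,Q$ be laws of a finite sequence of messages. Let $d_a$ be the total variation distance between their conditional laws of message $a$, given the earlier messages. Then:*

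1. $\mathbb E_P\,d_a\le2\,\mathrm{TV}(P,Q)$.
2. $\mathrm{TV}(P,Q)\le\sum_a\mathbb E_P\,d_a$.
3. *For every $\gamma>0$,* $\ \mathrm{TV}(P,Q)\le P(\sum_ad_a>\gamma)+\gamma$.

*Proof.* Draw the first $a-1$ messages from $P$ and the next from the conditional law of $Q$. The resulting law is within $\mathrm{TV}(P,Q)$ of the corresponding marginal of $Q$. Its distance from the marginal of $P$ is $\mathbb E_Pd_a$. The triangle inequality gives part 1.

Let $P_a,Q_a$ be the conditional probabilities of the realized message $a$, and put $U_a=(1-Q_a/P_a)_+$. Under $P$, the conditional mean of $U_a$ given the past is $d_a$. Also,

$$
\mathrm{TV}(P,Q)=\mathbb E_P\Bigl(1-\prod_a\frac{Q_a}{P_a}\Bigr)_+\le\mathbb E_P\min\Bigl(1,\sum_aU_a\Bigr).
$$

This gives part 2. For part 3, keep only those terms $U_a$ for which $d_1+\cdots+d_a\le\gamma$. This condition depends only on the past, so the kept terms have total expectation at most $\gamma$. A term is dropped only if $\sum_ad_a>\gamma$. ∎

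#### Most blocks hardly affect the transcript

Fix a level $i$ and a prefix $\Pi$ of the transcript. Let $O_i$ consist of all entries and masks at the other levels. Let $Z'$ be an independent copy of the entries $Z_i$. For $c\in[N]$, define two laws of $\Pi$:

- $P_c$ is its law given $O_i$, $Z_i$, and all hosts' masks on block $(i,c)$.
- $Q_c$ is its law given $O_i$, when the entries at level $i$ are those of $Z_i$ with block $c$ replaced by $Z'_c$.

The remaining masks are random. Under either law, the hosts' inputs are independent.

**Lemma 7.** $\displaystyle\frac1N\sum_c\mathbb E\,\mathrm{TV}(P_c,Q_c)\le\beta$, *where* $\beta=5L\sqrt{skB/(qN)}$.

*Proof.* Fix $O_i$, and let $P^z$ be the law of $\Pi$ given $Z_i=z$. The masks of different blocks are independent, so their mutual informations with $\Pi$ sum to at most $B$. Pinsker's inequality and Cauchy–Schwarz give

$$
\frac1N\sum_c\mathbb E\,\mathrm{TV}(P_c,P^{Z_i})\le\sqrt{B/N}. \tag{4}
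$$

For a position $a=(c,h)$, let $P^{z,a,j}$ be the law when $a$ is hidden from host $j$. This event has probability $q$. Hence $q\,\mathrm{KL}(P^{z,a,j}\|P^z)$ is at most the mutual information between $\Pi$ and that mask bit. There are $Nsk$ independent mask bits, so

$$
\sum_{a,j}\mathrm{TV}(P^z,P^{z,a,j})\le\sqrt{NskB/q}. \tag{5}
$$

Let $P^{z,a}$ be the law when $a$ is hidden from every host. The conditional laws of the messages of host $j$ are the same under $P^{z,a}$ and $P^{z,a,j}$. Each host sends fewer than $L$ messages. Parts 2 and 1 of Lemma 6 therefore give

$$
\mathrm{TV}(P^z,P^{z,a})\le2L\sum_j\mathrm{TV}(P^z,P^{z,a,j}). \tag{6}
$$

The law $P^{z,a}$ does not depend on the entry $z_a$. So resampling this entry changes $P^{Z_i}$ by at most $2\,\mathbb E\,\mathrm{TV}(P^{Z_i},P^{Z_i,a})$ in expectation.

Replace the entries of block $c$ one at a time. Every intermediate table is uniformly distributed. Thus (5) and (6) imply

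$$
\frac1N\sum_c\mathbb E\,\mathrm{TV}(P^{Z_i},Q_c)\le4L\sqrt{skB/(qN)}.
$$

Adding (4) proves the lemma. ∎

#### The invariant

The block that determines $p_i$ is $(i,p_{i-1})$, and its position is a function of $O_i$. Let $X_i$ consist of its entries and all hosts' masks on it. Let $W_i$ consist of $O_i$, the entries of the other blocks at level $i$, and $\Pi_{i-1}$. Define

$$
\delta_i=\mathrm{TV}\bigl(\mathrm{law}(W_i,X_i),\ \mathrm{law}(W_i)\otimes\mathrm{law}(X_i)\bigr).
$$

Then $\delta_1=0$.

**Lemma 8.** *There is a joint law of the table, the masks and $\Pi_{i-1}$, within total variation distance $\delta_i$ of the true law, with the following properties for every host $j$.*

1. *Host $j$ sees the whole block $(i,p_{i-1})$ with probability at most $\exp(-qs)$.*
2. *If it does not, then $p_i$ is uniform given $(W_i,Y^j)$.*

*Proof.* Given $(W_i,X_i)$, only the masks on the other blocks of level $i$ remain undetermined. By the rectangle property, they are conditionally independent across hosts. The mask of host $j$ has its prior law conditioned on $Y^j\in\mathcal A_j(\Pi_{i-1})$. If this event is null, use the prior law.

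This sampling rule depends on $X_i$ only through what host $j$ sees of the block. Now draw $W_i$ and $X_i$ independently, and apply the same sampling rules. The resulting law is within $\delta_i$ of the true one.

Under the new law, host $j$ sees all $s$ shares with probability $(1-q)^s$. Any share hidden from it is uniform and independent of the other shares, given $(W_i,Y^j)$. If there is such a share, the XOR $p_i$ is uniform. ∎

#### The induction step

Let $i<L$. Consider the laws $P_c,Q_c$ for level $i+1$ and the transcript $\Pi_i$.

Under the true law of $(W_{i+1},X_{i+1})$, the transcript is drawn from $P_{p_i}$. Drawing it from $Q_{p_i}$ instead preserves the law of $W_{i+1}$ and makes it independent of $X_{i+1}$. Hence

$$
\delta_{i+1}\le\mathbb E\,\mathrm{TV}(P_{p_i},Q_{p_i}). \tag{7}
$$

Let $d_{j,c}$ be the sum of the distances $d_a$ of Lemma 6, for the pair $P_c,Q_c$, over the messages of host $j$. Put

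$$
\gamma=(L\beta)^{1/3},\qquad H_j=\{c:d_{j,c}>\gamma\}.
$$

Part 3 of Lemma 6, applied with threshold $k\gamma$, turns (7) into

$$
\delta_{i+1}\le\Pr\Bigl(p_i\in\bigcup_jH_j\Bigr)+k\gamma. \tag{8}
$$

The sets $H_j$ are small. For each fixed $c$, the law $P_c$ is a conditional law of the true transcript. So part 1 of Lemma 6 and Lemma 7 give $\mathbb E\sum_cd_{j,c}\le2L\beta N$. By Markov's inequality,

$$
\Pr(|H_j|>\gamma N)\le2L\beta/\gamma^2=2\gamma. \tag{9}
$$

Moreover, $H_j$ is a function of $(\Pi_{i-1},Y^j,Z_{i+1},Z')$. Indeed, the input laws of host $j$ under $P_c$ and $Q_c$ are determined by $Y^j$, $Z_{i+1}$ and $Z'$. The conditional laws of its messages in rounds $1,\ldots,i$ depend in addition only on $\Pi_{i-1}$.

In particular, $H_j$ is a function of $(W_i,Y^j)$ and the independent table $Z'$. Under the law of Lemma 8, the event

$$
\bigl\{\text{for some }j:\ |H_j|\le\gamma N\text{ and }p_i\in H_j\bigr\}
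$$

therefore has probability at most $k(\exp(-qs)+\gamma)$. Its true probability is larger by at most $\delta_i$. Combining this with (8) and (9),

$$
\delta_{i+1}\le\delta_i+k\bigl(\exp(-qs)+4\gamma\bigr).
$$

Thus $\delta_L\le k(L-1)(\exp(-qs)+4\gamma)$.

The output is a function of $\Pi_{L-1}$ and one host's input. By Lemma 8 with $i=L$, its expected accuracy is at most $1/2+\exp(-qs)+\delta_L$. Finally,

$$
4\gamma=4\left(\frac{25L^4skB}{qN}\right)^{1/6}\le7\left(\frac{L^4skB}{qN}\right)^{1/6},
$$

which proves Proposition 5. ∎

### A.4 Proof of Theorem 4

Set

$$
L=\lfloor(1-\eta)kE\rfloor,\qquad
\lambda=\Bigl\lceil\frac4\eta\ln\frac{6kL}{\eta}\Bigr\rceil,\qquad
s=\bigl\lceil\exp((1+\eta/2)\lambda)\bigr\rceil,
$$

and

$$
N=2^w,\qquad m=\lambda LNs,\qquad T=km.
$$

Each host has $m$ samples, or $\lambda$ per table position on average. For fixed $\eta$, the quantities $L$, $\lambda$ and $s$ are bounded by a polynomial in $kE$. This gives the stated bounds on $T$.

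**The sentences.** The streaming learner stores the number of completed levels, the current pointer, a $w$-bit accumulator, and $s$ flags. All start at zero.

On a sample $(i,c,h,z)$, it checks that $i$ is the next level, that $c$ is the current pointer, and that flag $h$ is unset. If so, it XORs $z$ into the accumulator and sets the flag. When all flags are set, it moves the accumulator into the pointer, clears the accumulator and the flags, and increments the level.

With the sample hard-wired, this is a program with $O(w+s+\log L)$ registers and instructions. Convert it to a sentence by Theorem 1, with $G\ge T$ of order $ET(w+s+\log L)$.

Each table defines one task. Its sentences are those of random samples. Its test words are the pointer registers, and its key is $p_L$, with $0$ meaning "similar". Since $\log G=O(w)$, the vocabulary size and sentence length are at most $(kE)^Cw^2$.

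**Part 1.** The $E$ epochs form a stream of $kEm$ samples. It contains $L$ consecutive disjoint windows of $\lfloor(1+\eta)m\rfloor$ samples each. A window is shorter than the corpus, so its samples are independent.

Fix the table. The probability that, for some $i$, window $i$ misses a share of block $(i,p_{i-1})$ is at most

$$
Ls\exp\bigl(1-(1+\eta)\lambda\bigr)\le6L\exp(-\eta\lambda/2)\le\eta.
$$

Otherwise, by induction, the learner has completed level $i$ by the end of window $i$. Its final pointer is then $p_L$, and Theorem 1 gives accuracy $1$.

**Part 2.** Let $\lambda'=(1+\eta/4)\lambda$ and $q=\exp(-\lambda')$. We simulate the given protocol in the erasure model.

For each entry it sees, a host privately draws a multiplicity from the Poisson law of mean $\lambda'$, conditioned on being positive. Hidden entries get multiplicity zero. The multiplicities are then independent Poisson variables of mean $\lambda'$. The host shuffles the resulting samples, keeps the first $m$, and converts them to sentences.

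Conditioned on every host having at least $m$ samples, this gives exactly the distribution in the theorem. By Chebyshev's inequality, the condition fails with probability at most $20k/(\eta^2m)$.

Proposition 5 therefore bounds the expected accuracy by

$$
\frac12+kL\exp(-qs)+7kL\left(\frac{L^4sk\,T^{1-\eta}}{qN}\right)^{1/6}+\frac{20k}{\eta^2m}.
$$

We have $qs\ge\exp(\eta\lambda/4)\ge6kL/\eta$, so the second term is at most $\eta/6$. The quantities $s$, $1/q$ and $T/N$ are bounded by a polynomial in $kE$. The last two terms are therefore at most $(kE)^{O(1)}2^{-\eta w/6}$. This is below $\eta/2$ when $w\ge C\log(kE)$ and $C$ is large enough. ∎
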